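# Small Parameters in the Optimization of Unipolar Diodes: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A typical task in semiconductor design is to move the current of a device from a reference value $J^0$ to a target value $J^*$ while altering the device as little as possible. One way to balance these goals is to minimize the squared error in the current plus $\beta$ times the squared change of the total charge density (cf. [BP03]). It is then natural to ask how fast the optimal designs settle as $\beta\to0$.

For one-dimensional unipolar diodes this is the subject of the main asymptotic result of Burger, Hinze and Pinnau [BHP07, Theorem 10]. Assuming that $J^*$ and $J^0$ have the same sign, it makes three assertions:

- A subsequence of minimizers converges to a design of least change with current $J^*$.
- The error in the current is $O(\beta)$.
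- The error in the design is $O(\sqrt\beta)$ along every such subsequence.

We shall give a short proof of the first two assertions in full generality, and of the third for $|J^*|\ge|J^0|$, which is the case of current amplification that motivates [BHP07]. The proof compares each minimizer with a single feasible competitor. It uses neither Lagrange multipliers nor an optimality system.

Some restriction is unavoidable, because **the third assertion is false as stated**. Its proof in [BHP07] treats a stationary point of a nonconvex Lagrangian as a global minimizer. We shall construct smooth data with $0<J^*<J^0$ for which the error in the design is at least of order $\beta^{1/3}$. By a separate and less elementary argument we then show that such failures are rare. For each reference state, the error is even $O(\beta)$ unless $|J^*|$ belongs to an exceptional subset of $(0,|J^0|)$, which can accumulate only at zero.

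Several ingredients come from earlier work. The elimination of the doping profile is due to [BP03], and feasible points are obtained in [BHP07] by adding multiples of a fixed function to the potential. Our Lemma 1 makes this quantitative and is an elementary case of the Lyusternik–Robinson error bound. That an error bound and quadratic growth together give square-root stability is a standard principle (cf. [BS00]), and the compactness step is the usual one for Tikhonov regularization (cf. [EKN89]). The classical rate theorems require a source condition with a smallness assumption [EKN89] or a second-order sufficient condition [Po71], neither of which is assumed here. The counterexample is modeled on the cube-root law at the critical point of the Curie–Weiss model (cf. [El85]).

We start by reducing the problem to one unknown function. The short proof is given in Section 3 and does not depend on Section 4, which contains the counterexample and the analysis of exceptional currents.

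## 2 The Model and Its Reduction

Let $\lambda>0$, a reference potential $V^*\in H^2(0,1)$ and boundary values $u_D$ be given. The Slotboom variable, the potential and the doping profile $(u,V,C)\in H^1\times H^2\times L^2$ satisfy

$$\lambda^2V_{xx}-e^Vu=-C,\quad (e^Vu_x)_x=0\quad\text{in }(0,1),\qquad V=V^*,\quad u=u_D\quad\text{in }\{0,1\}.\tag{1}$$

The further boundary condition $V_{xx}=V^*_{xx}$ listed in [BHP07] holds automatically for minimizers (see Remark 1). The design problem is

$$\frac12\|e^Vu_x-J^*\|_{L^2}^2+\frac\beta2\|V_{xx}-V_{xx}^*\|_{L^2}^2\to\min\quad\text{subject to (1)},\tag{2}$$

and its limit problem is

$$\|V_{xx}-V_{xx}^*\|_{L^2}\to\min\quad\text{subject to (1) and }e^Vu_x=J^*.\tag{3}$$

As in [BHP07], we assume throughout that $dJ^*>0$, where $d:=u_D(1)-u_D(0)$.

We use the unknown $w=V^*-V$ in the Hilbert space $X=H^2\cap H_0^1$ with $\langle w,h\rangle=\int_0^1w_{xx}h_{xx}\,dx$. By Rolle's theorem, $\|w\|_\infty\le\|w_x\|_\infty\le\|w\|$, so weak convergence in $X$ implies uniform convergence. Put

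$$\rho=e^{-V^*},\qquad F(w)=\int_0^1\rho e^w\,dx,\qquad J(w)=\frac d{F(w)},\qquad J^0=J(0).$$

The functional $F$ is convex, and both $F$ and $J$ are weakly sequentially continuous. Integration of (1) gives

$$e^Vu_x=J(w),\qquad u(x)=u_D(0)+J(w)\int_0^x\rho e^w\,dy,\qquad C=e^Vu-\lambda^2V_{xx}.$$

On bounded subsets of $X$, the functions $w$ are uniformly bounded and $F$ is bounded away from zero. Hence the map $w\mapsto(u,V,C)\in H^1\times H^2\times L^2$ is Lipschitz on such sets, and it suffices to estimate $w$.

Let us call $w$ *feasible* if $J(w)=J^*$. Then (3) asks for a feasible point of least norm, while (2) becomes

$$|J(w)-J^*|^2+\beta\|w\|^2\to\min_{w\in X}.\tag{4}$$

This functional is coercive and weakly sequentially lower semicontinuous, so it has a minimizer. Neither reduced problem changes if $d$ and $J^*$ both change sign. We therefore take $d>0$ and $J^*>0$ from now on. For negative data, $J^*$ and $J^0$ are to be replaced by their absolute values in the conditions below.

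## 3 Asymptotic Behavior for Small Parameters

We first observe that an error in the current can be removed by a proportional change of the potential. For this we use $\eta(x)=x(1-x)/2$, which is positive in $(0,1)$ and has $\|\eta\|=1$.

**Lemma 1.** *For every $R>0$ there is a $K>0$ such that each $w\in X$ with $\|w\|\le R$ admits a feasible $v$ with*

$$\|v\|\le K,\qquad\|v-w\|\le K|J(w)-J^*|.$$

*In particular, feasible points exist.*

*Proof.* As $t$ runs through $\mathbb R$, $J(t\eta)$ decreases from $\infty$ to $0$. Moreover,

$$e^{-R}J(t\eta)\le J(w+t\eta)\le e^RJ(t\eta).$$

Hence there is a $T$, independent of $w$, such that $v=w+t\eta$ is feasible for some $t\in[-T,T]$. On this interval

$$-\frac{\partial}{\partial t}J(w+t\eta)=\frac{d}{F(w+t\eta)^2}\int_0^1\rho e^{w+t\eta}\eta\,dx\ge c>0$$

with $c$ independent of $w$, because $|w+t\eta|\le R+T$. The mean value theorem gives the claim with $K=\max\{R+T,1/c\}$. $\square$

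Comparing each minimizer with its corrected version now yields both rates.

**Theorem 1.** *Let $d,J^*>0$, let $\beta_k>0$ tend to zero, and let $(u_k,V_k,C_k)$ minimize (2) for $\beta=\beta_k$.*

*(i) A subsequence converges in $H^1\times H^2\times L^2$ to a minimizer $(\overline u,\overline V,\overline C)$ of (3). There is a constant $m_0$ such that, for all $k$,*

$$\|e^{V_k}(u_k)_x-J^*\|_{L^2}\le m_0\beta_k.$$

*(ii) If $J^*\ge J^0$, the minimizer of (3) is unique, and there is a constant $m$ such that, for all $k$,*

$$\|V_k-\overline V\|_{H^2}+\|u_k-\overline u\|_{H^1}+\|C_k-\overline C\|_{L^2}\le m\sqrt{\beta_k}.\tag{5}$$

*Proof.* Let $w_k=V^*-V_k$ and $\delta_k=|J(w_k)-J^*|$. Minimality in (4) gives

$$\delta_k^2\le\beta_k\left(\|z\|^2-\|w_k\|^2\right)\qquad\text{for every feasible }z.\tag{6}$$

Thus $\|w_k\|\le\|z\|$ for every feasible $z$, and in particular the norms $\|w_k\|$ have a bound $R$. The feasible points $v_k$ supplied by Lemma 1 satisfy

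$$\|v_k\|^2-\|w_k\|^2\le(K+R)K\delta_k=:m_0\delta_k.\tag{7}$$

Taking $z=v_k$ in (6), we obtain $\delta_k\le m_0\beta_k$.

A subsequence of $(w_k)$ has a weak limit $\overline w$, which is feasible since $\delta_k\to0$. Along it,

$$\|\overline w\|\le\liminf\|w_k\|\le\limsup\|w_k\|\le\|z\|$$

for every feasible $z$. Hence $\overline w$ has least norm. The choice $z=\overline w$ shows that the norms converge, so the convergence is strong. This proves (i).

Now let $J^*\ge J^0$, let $v$ be feasible, and put $y=(v+\overline w)/2$. Convexity of $F$ gives $J(y)\ge J^*\ge J(0)$. The segment from $0$ to $y$ therefore contains a feasible point, whence $\|y\|\ge\|\overline w\|$. By the parallelogram law,

$$\|v-\overline w\|^2=2\|v\|^2+2\|\overline w\|^2-4\|y\|^2\le2\left(\|v\|^2-\|\overline w\|^2\right).$$

This implies uniqueness. Taking $v=v_k$ and using $\|\overline w\|\ge\|w_k\|$ and (7), we find $\|v_k-\overline w\|^2\le2m_0^2\beta_k$. Consequently,

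$$\|w_k-\overline w\|\le Km_0\beta_k+m_0\sqrt{2\beta_k},$$

and (5) follows. $\square$

*Remark 1.* Since $\nabla F$ never vanishes, the minimizers of both problems are *stationary*, meaning that $w=\mu\nabla F(w)$ for some $\mu\in\mathbb R$. This is equivalent to $w\in C^4([0,1])$ and

$$w_{xxxx}=\mu\rho e^w\quad\text{in }(0,1),\qquad w=w_{xx}=0\quad\text{in }\{0,1\}.\tag{8}$$

Indeed, two integrations by parts show that $\nabla F(w)$ is the solution of $y_{xxxx}=\rho e^w$ with these boundary conditions. Thus imposing $(V-V^*)_{xx}=0$ at the endpoints does not change the minimizers. For later use we also record that a minimizer of (4) satisfies

$$\beta w=-(J(w)-J^*)\nabla J(w).\tag{9}$$

## 4 General Target Currents

For $J^*<J^0$ the limit problem seeks a nearest boundary point of a convex set from the inside, and the midpoint argument no longer applies. We shall first show that (5) can fail in this case, and then that it fails only for isolated targets.

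### 4.1 A Counterexample

We let $\rho$ concentrate near two points and tune their relative weight and the target so that the minimizer of (3) degenerates.

**Theorem 2.** *Let $u_D(0)=1$ and $u_D(1)=2$. There are $V^*\in C^\infty([0,1])$ and $J^*\in(0,J^0)$ such that (3) has a unique minimizer and every sequence as in Theorem 1 satisfies*

$$\liminf_{k\to\infty}\beta_k^{-1/3}\|V_k-\overline V\|_{H^2}>0.$$

*In particular, no subsequence satisfies (5).*

*Proof. Step 1: Two point masses.* Let $x_0=1/4$ and $x_1=1/2$, and define $a_i\in X$ by $\langle a_i,w\rangle=w(x_i)$. These vectors are linearly independent. Since $-(a_i)_{xx}$ is the Dirichlet Green function of $-\partial_x^2$ with pole $x_i$, we have $\|a_i\|^2=x_i^2(1-x_i)^2/3$. In particular, $\|a_0\|\ne\|a_1\|$. For $p\in[0,1]$ put

$$a(p)=(1-p)a_0+pa_1,\qquad N(p)=\|a(p)\|,\qquad q(p)=p(1-p)N''(p).$$

Here $N''=D/N^3$, where $D>0$ is the Gram determinant of $a_0,a_1$. Thus $q$ attains its maximum only in $(0,1)$.

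At each maximizer of $q$ we have $N'\ne0$. Otherwise $q'=0$ would force $p=1/2$, and $N'(1/2)=0$ means $\|a_0\|=\|a_1\|$. We set $r_0=1/\max q$ and $Q=[0,1]\times[r_0/2,2r_0]$.

*Step 2: Smoothing.* Let $\rho_i$ be the probability density on $[0,1]$ proportional to $e^{-(x-x_i)^2/\varepsilon}$, and define

$$\Phi_i(w)=\log\int_0^1\rho_ie^w\,dx,\qquad\Phi(p,w)=(1-p)\Phi_0(w)+p\Phi_1(w),$$

$$M(p,r)=\max_{\|w\|\le r}\Phi(p,w).$$

Every $h\in X$ satisfies $|h(x)-h(x_i)|\le\|h\|\,|x-x_i|$. Hence the functional $\int\rho_ie^{w-w(x_i)}dx-1$ and each of its derivatives are $O(\int\rho_i|x-x_i|\,dx)$ on bounded sets. As $\varepsilon\to0$, therefore, $\Phi_i\to\langle a_i,\cdot\rangle$ with all derivatives, uniformly on bounded sets.

For small $\varepsilon$ and $(p,r)\in Q$ it follows that $\nabla_w\Phi\ne0$ on the ball of radius $3r_0$. Each maximizer defining $M(p,r)$ is then a fixed point of

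$$w\mapsto r\,\nabla_w\Phi(p,w)/\|\nabla_w\Phi(p,w)\|.$$

This map converges with all derivatives in $(p,r,w)$ to $r\,a(p)/N(p)$, which does not depend on $w$. For small $\varepsilon$ it is thus a contraction of that ball, with a unique fixed point $W(p,r)$. By the implicit function theorem $W$ is analytic, and implicit differentiation gives $W\to r\,a(p)/N(p)$ in $C^2(Q;X)$. Hence $M$ is analytic and

$$M(p,r)\to rN(p)\quad\text{in }C^2(Q).$$

In particular, the continuous function $r\mapsto\max_p p(1-p)M_{pp}(p,r)$ tends uniformly to $r/r_0$. For small $\varepsilon$ it equals $1$ at some $\overline r\in(r_0/2,2r_0)$, with the maximum attained at some $\overline p\in(0,1)$. As $\varepsilon\to0$, the points $\overline p$ accumulate only at maximizers of $q$. By Step 1 we can fix $\varepsilon$ so small that

$$M_{pr}(\overline p,\overline r)\ne0.\tag{10}$$

*Step 3: The data.* Let $H(p)=-p\log p-(1-p)\log(1-p)$ and

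$$\Psi(p,r)=M(p,r)+H(p)+sp,$$

where $s$ is chosen so that $\Psi_p(\overline p,\overline r)=0$. By construction,

$$\Psi_{pp}(p,\overline r)=M_{pp}(p,\overline r)-\frac1{p(1-p)}\le0,$$

with equality at $\overline p$. Thus $\Psi_{ppp}(\overline p,\overline r)=0$ as well, and

$$\Psi_p(p,\overline r)=O(|p-\overline p|^3)\quad\text{as }p\to\overline p.\tag{11}$$

The function $\Psi_{pp}(\cdot,\overline r)$ is analytic and unbounded on $(0,1)$, so its zeros are isolated. Hence $\Psi(\cdot,\overline r)$ is strictly concave, and $\overline p$ is its only maximizer.

We choose $V^*=-\log(\rho_0+e^s\rho_1)$. Then

$$\log F(w)=\log\left(e^{\Phi_0(w)}+e^{s+\Phi_1(w)}\right)=\max_{0\le p\le1}\big(\Phi(p,w)+H(p)+sp\big).$$

The maximum is attained at $P(w)=e^{s+\Phi_1(w)}/F(w)\in(0,1)$, which is a smooth function of $w$. Interchanging the maximizations over $p$ and $w$, we obtain for $r\in[r_0/2,2r_0]$:

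$(*)$ If $w$ maximizes $F$ on the ball of radius $r$, then $P(w)$ maximizes $\Psi(\cdot,r)$ and $w=W(P(w),r)$.

Therefore $\overline w=W(\overline p,\overline r)$, which has norm $\overline r$, is the only maximizer of $F$ on the ball of radius $\overline r$, and $P(\overline w)=\overline p$. We set $J^*=J(\overline w)$. At all other points of this ball $J>J^*$. Thus $J^*<J^0$, and $\overline w$ is the unique feasible point of least norm.

*Step 4: The lower bound.* Theorem 1(i) and uniqueness give $w_k\to\overline w$, and (6) gives $r_k:=\|w_k\|\le\overline r$. Since $J\ge J^*$ on the ball of radius $r_k$, minimality in (4) forces $w_k$ to minimize $J$, and hence to maximize $F$, on that ball. By $(*)$, the numbers $p_k=P(w_k)\to\overline p$ satisfy, for large $k$,

$$0=\Psi_p(p_k,r_k)=\Psi_p(p_k,\overline r)-(\overline r-r_k)\big(M_{pr}(\overline p,\overline r)+o(1)\big).$$

From (10) and (11) we deduce

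$$\overline r-r_k=O(|p_k-\overline p|^3)=O(\|w_k-\overline w\|^3).$$

On the other hand, (9) and $r_k\to\overline r>0$ give $\delta_k\ge c\beta_k$ for some $c>0$ and all large $k$. Then (6) with $z=\overline w$ yields

$$c^2\beta_k\le\overline r^{\,2}-r_k^2=O(\|w_k-\overline w\|^3),$$

which is the assertion. $\square$

### 4.2 Exceptional Currents

Besides the analytic implicit function theorem, we shall use the classical description of plane analytic curves, a consequence of Weierstrass preparation and Puiseux's theorem (cf. [KP02]):

*Let $g\not\equiv0$ be real analytic on a disc about $\xi\in\mathbb R^2$, with $g(\xi)=0$. There are finitely many curves $\gamma_j$, possibly none, analytic near $0$ and with $\gamma_j(0)=\xi$, such that the following holds for all small $\tau>0$. The $\gamma_j$ are injective on $[0,\tau]$, the arcs $\gamma_j([0,\tau])$ meet only at $\xi$, and together with $\xi$ they form a neighborhood of $\xi$ in $\{g=0\}$.*

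**Theorem 3.** *Fix $V^*\in H^2(0,1)$ and $u_D$ with $d>0$. There is a set $E\subset(0,J^0)$, with no accumulation point except possibly $0$, such that the following holds for every $J^*>0$ and every convergent subsequence in Theorem 1(i). If $J^*\notin E$, the left-hand side of (5) is $O(\beta_k)$, so that (5) holds. If $J^*\in E$, it is $O(\beta_k^{1/n})$ for some integer $n\ge1$.*

*Proof.* Let $S\subset X$ be the set of stationary points. On $S$ the multiplier $\mu(w)=\langle w,\eta\rangle/\int\rho e^w\eta\,dx$ is continuous, so by (8) convergence in $X$ implies convergence in $C^4$. The maximum principle, applied twice to (8), shows that $w$ has the sign of $\mu(w)$ in $(0,1)$. Hence $J^0-J(w)$ has this sign too.

Call $z\in S$ *regular* if there is a $c$ with $\|w-z\|\le c|J(w)-J(z)|$ for all $w\in S$ near $z$. Let $E$ be the set of targets for which (3) has a nonregular minimizer. For $J^*\notin E$ the rate $O(\beta_k)$ follows from Theorem 1(i). It remains to study $E$.

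*Step 1: $E\subset(0,J^0)$.* If $z\in S$ and $J(z)\ge J^0$, then $\mu(z)\le0$, so the self-adjoint operator $A=I-\mu(z)F''(z)\ge I$ is invertible. Near $z$, the set $S$ is thus a smooth arc parametrized by $\mu$. The derivative of $F$ along this arc at $z$ is $\langle A^{-1}\nabla F,\nabla F\rangle>0$, so $z$ is regular.

*Step 2: Compactness.* For $0<b<J^0$, let $Z$ be the set of all minimizers $w$ of the limit problem with targets in $[b,J^0]$. Comparison with multiples of $\eta$ shows that $Z$ is bounded. Suppose that $z_l\in Z$ converges weakly to $z$, and let $J(y)=J(z)$. Since $J(y+t\eta)$ is continuous and strictly decreasing in $t$, there are $t_l\to0$ with $J(y+t_l\eta)=J(z_l)$. Hence $\limsup\|z_l\|\le\|y\|$. As in Theorem 1, this gives $z\in Z$ and strong convergence. Thus $Z$ is compact.

*Step 3: Reduction to the plane.* Given $z\in Z$, consider

$$w_{xxxx}=\mu\rho e^w,\qquad w(0)=w_{xx}(0)=w(1)=0,\qquad w_x(0)=\sigma.$$

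The linearization in $w$ at $(z,\mu(z))$ is a compact perturbation of an isomorphism $C^4\to C^0\times\mathbb R^4$. An element $\varphi$ of its kernel satisfies

$$\varphi(x)=\kappa x^3+\frac{\mu(z)}6\int_0^x(x-y)^3\rho(y)e^{z(y)}\varphi(y)\,dy$$

for some $\kappa$. Since $\mu(z)\ge0$, the Neumann series of this Volterra equation gives $\varphi=\kappa\psi$ with $\psi\ge x^3$. Then $\varphi(1)=0$ forces $\varphi=0$.

The solutions near $z$ therefore form an analytic family $w(\sigma,\mu)$ on a disc about $(z_x(0),\mu(z))$. This family identifies a neighborhood of $z$ in $S$ homeomorphically with the zero set of the analytic function

$$g(\sigma,\mu)=w(\sigma,\mu)_{xx}(1).$$

Call $z$ *flat* if $g\equiv0$. By local uniqueness and the identity theorem, the flat points form a closed subset of $Z$. If there are any, choose one with maximal $z_x(0)$. All members of its family are stationary, so

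$$L(\sigma,\mu)=\tfrac12\|w(\sigma,\mu)\|^2-\mu F(w(\sigma,\mu))$$

satisfies $L_\sigma=0$ and $L_\mu=-F$. Thus $F$, and then $\|w\|$, are independent of $\sigma$. For $\sigma$ slightly larger than $z_x(0)$, the function $w(\sigma,\mu(z))$ is again a flat point of $Z$, a contradiction. Hence no point of $Z$ is flat.

*Step 4: Conclusion.* By the quoted result, each $z\in Z$ has an open neighborhood $U_z$ in $S$ that is covered by $z$ and finitely many analytic arcs $\omega_j(t)$, $0\le t\le\tau$, meeting only at $\omega_j(0)=z$. For small $\tau$, each function $J(\omega_j(t))$ is either constant or has nonzero derivative on $(0,\tau]$.

A point $y\in U_z$ with $J(y)\ne J(z)$ lies on an arc of the second kind. All points of $S$ near $y$ lie on the same arc and have nearby parameters, so $y$ is regular. Finitely many sets $U_z$ cover $Z$, and therefore $E\cap[b,J^0]$ is finite. Since $b$ was arbitrary, $E$ can accumulate only at $0$.

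Finally, let $J^*\in E$ and $w_k\to\overline w$. We have $J(w_k)\ne J^*$, since otherwise (9) would give $w_k=0$ and $J^*=J^0$. For large $k$, the point $w_k$ thus lies on an arc of the second kind issuing from $\overline w$. On these finitely many arcs, $\|\omega_j(t)-\overline w\|=O(t)$ and $|J(\omega_j(t))-J^*|\ge ct^n$ for some $c>0$ and some integer $n\ge1$. Theorem 1(i) now gives $\|w_k-\overline w\|=O(\beta_k^{1/n})$. $\square$
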